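# Conditional variance floors in Gaussian mixture models: exact overfitting rates and the ordering of variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear regression characterization (LRC) of a Gaussian mixture model allows singularities to be avoided by bounding successive conditional variances from below, in place of the covariance eigenvalues. We determine, to first order, how much overfitting this permits. We consider independent data from a Gaussian mixture, a fixed dimension $d$, a fixed number of components, and a vanishing floor $n^{-2a+o(1)}$. We prove that each superfluous component raises the globally maximized log-likelihood by $[\Gamma+o_P(1)]\log n$, where $\Gamma$ is an explicit piecewise linear function of $a$. For small $a$ it equals $ad(d+1)/2$, whereas the constant for an eigenvalue floor is $a\lfloor (d+1)^2/4\rfloor$. When $d\ge2$ and $a>0$, no single ordering of the variables attains the smaller constant, but an ordering together with its reverse does. For even $d$, we characterize the pairs of orderings that attain it. These results give sharp thresholds for the consistency of the Bayesian information criterion (BIC) over a bounded range of orders. With the floor $n^{-2}$, the BIC is consistent in every dimension under the eigenvalue constraint. Under the LRC constraint, it selects the largest available order with probability tending to one whenever $d\ge3$.

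**Keywords** Gaussian mixture model · Linear regression characterization · Spurious components · Likelihood ratio · Order selection

**Mathematics Subject Classification** 62H30 · 62F12

## 1 Introduction

The Gaussian mixture model (GMM) is a standard basis for clustering and density estimation; see McLachlan and Peel (2000). Its likelihood is unbounded (Day 1969), so maximum likelihood (ML) estimation requires a restriction on the components. Our setting is as follows.

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent, with a density $f_0$ that is a mixture of $g_0$ distinct nonsingular Gaussian densities with positive weights. For a class $\mathcal C$ of Gaussian densities, define

$$
\ell_n(f)=\sum_{j=1}^n\log\frac{f(X_j)}{f_0(X_j)},\qquad
\Lambda_n(g;\mathcal C)=\sup\ \ell_n\Big(\sum_{i=1}^g\pi_i\phi_i\Big),
$$

where the supremum is over probability vectors $(\pi_i)$ and densities $\phi_i\in\mathcal C$. Throughout, $d$, $g$ and $f_0$ are fixed. For $g>g_0$, the statistic $\Lambda_n$ measures the overfitting that $\mathcal C$ permits.

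The customary restrictions act on variance ratios or covariance eigenvalues; see Hathaway (1985) and Ingrassia (2004). Nguyen and McLachlan (2015) proposed a simpler device. They wrote each component as a product of $d$ linear regressions, which they called the linear regression characterization (LRC), and kept each residual variance above a small number $\xi$. They showed that this keeps the covariance matrices positive-definite, and that the likelihood equations have a consistent root. These results leave open how the two kinds of constraint compare at the global maximum.

A floor must tend to zero if it is eventually to admit every $f_0$. For univariate mixtures of known order, Tanaka and Takemura (2006) and Tanaka (2009) proved consistency under bounds that vanish almost exponentially fast. Chen and Tan (2009) studied penalized estimation in the multivariate case.

Order selection requires finer information about $\Lambda_n$. Keribin (2000) and Nguyen and Nguyen (2025) obtained it on compact parameter sets, and Gassiat and van Handel (2013) allowed growing parameter sets for Gaussian location mixtures. With unrestricted univariate locations, the likelihood ratio for two components against one diverges at the rate $\log\log n$ (Hartigan 1985; Liu and Shao 2004). Feng and McCulloch (1994) observed by simulation that the null distribution for unequal variances depends on the floor. To our knowledge, the first-order behavior of $\Lambda_n$ for full covariance matrices has not been published for either kind of vanishing floor.

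In this article, we obtain that behavior through matching lower and upper bounds. The LRC floor permits more overfitting than an eigenvalue floor of the same polynomial size, by a factor that can approach two in high dimensions. We also show that the whole excess is due to the use of a single ordering of the variables.

Section 2 describes the constraints, and Sect. 3 states the main theorems. Section 4 treats order selection, Sect. 5 gives numerical values of the thresholds, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Linear regression characterization

Let $\phi$ be a Gaussian density with mean $\mu$ and covariance matrix $\Sigma$. Write $\sigma_{k|A}$ for the conditional standard deviation, under $\phi$, of variable $k$ given the variables in $A$. Set

$$
\sigma_k=\sigma_{k|1:k-1},\qquad \bar\sigma_k=\sigma_{k|k+1:d}.
$$

The LRC is the factorization

$$
\phi(x)=\prod_{k=1}^d\frac{1}{\sqrt{2\pi}\,\sigma_k}\exp\Big[-\frac{(x_k-\beta_k^T\tilde x_k)^2}{2\sigma_k^2}\Big],
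\qquad \tilde x_k=(1,x_1,\dots,x_{k-1})^T,
$$

where the coefficients $\beta_k\in\mathbb R^k$ are unrestricted.

### 2.1 Covariance constraints

We consider floors that satisfy

$$
\xi_{n,k}\to0,\qquad \xi_{n,k}=n^{-2a_k+o(1)},\qquad 0\le a_k<\infty. \tag{1}
$$

When the floors are all equal, we write $\xi_n$ and $a$. The LRC class and the eigenvalue class are

$$
\mathcal A_n=\{\phi:\sigma_k^2\ge\xi_{n,k}\text{ for all }k\},\qquad
\mathcal E_n=\{\phi:\lambda_{\min}(\Sigma)\ge\xi_n\}.
$$

Nguyen and McLachlan (2015) take $\xi$ to be the smallest estimated marginal variance divided by a large number $\Xi$. Our results cover this choice when sample variances are used and $1/\Xi_n$ satisfies (1). Indeed, $\Lambda_n$ is monotone in the floor, and with probability tending to one the random floor lies between two constant multiples of $1/\Xi_n$.

It is classical that triangular pivots can conceal near-singularity (Kahan 1966). For example, let $Z_1,\dots,Z_d$ be independent standard normal variables. The vector $(\sqrt\xi Z_1,\ Z_1+\sqrt\xi Z_2,\ \dots,\ Z_{d-1}+\sqrt\xi Z_d)$ has $\sigma_k^2=\xi$ for all $k$, but its smallest covariance eigenvalue is asymptotic to $\xi^d$ as $\xi\to0$.

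### 2.2 Ordering of variables

For a nonempty collection $\mathcal O$ of orderings, let $\mathcal A_n(\mathcal O)$ be the class obtained by imposing the common LRC floor in each of them. We also define the *split class*

$$
\mathcal S_n=\{\phi:\ \bar\sigma_k^2\ge\xi_n\text{ for }k\le\lfloor d/2\rfloor,\quad \sigma_k^2\ge\xi_n\text{ for }k>\lfloor d/2\rfloor\}.
$$

Like $\mathcal A_n$, this class imposes one floor per variable. If $\mathcal O$ contains the given ordering and its reverse, then $\mathcal E_n\subset\mathcal A_n(\mathcal O)\subset\mathcal S_n$.

Two opposite orderings do not imply an eigenvalue floor of the same order. For small $\xi$, the vector $(Z_1,\ \sqrt\xi(Z_1+Z_3)+2\xi Z_2,\ Z_3)$ satisfies both sets of floors, although $\lambda_{\min}\le4\xi^2$.

To compare the classes, we use the coordinates of Joe (2006). For $k<l$, let $\rho_{kl}$ be the partial correlation of variables $k$ and $l$ given those between them. Put $c_{kl}=(1-\rho_{kl}^2)^{1/2}$ and $c_{kk}=\Sigma_{kk}^{1/2}$. Adding one conditioning variable at a time gives

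$$
\sigma_{l|k:l-1}=\prod_{m=k}^lc_{ml},\qquad
\sigma_{k|k+1:l}=\prod_{m=k}^lc_{km},\qquad
(\det\Sigma)^{1/2}=\prod_{k\le l}c_{kl}. \tag{2}
$$

For $\kappa\in\{0,\dots,d\}$, define

$$
(\tau_k,w_k)=\begin{cases}(\bar\sigma_k,\ \kappa+1-k),&k\le\kappa,\\ (\sigma_k,\ k-\kappa),&k>\kappa.\end{cases} \tag{3}
$$

The floors in $\mathcal A_n$ and $\mathcal S_n$ are floors on the $\tau_k^2$, with $\kappa=0$ and $\kappa=\lfloor d/2\rfloor$, respectively. Let $d\nu=(\det\Sigma)^{-(d+2)/2}\,d\mu\,d\Sigma$ be the affine-invariant measure on Gaussian densities.

**Lemma 1** *Let $0<\epsilon\le1$ and $\Omega(\phi)=(\det\Sigma)^{\epsilon/2}\prod_k\tau_k^{w_k}$. There is a constant $C=C(d,\epsilon)$ such that, for all $R\ge1$,*

$$
\int_{\{|\mu_k|\le R,\ \Sigma_{kk}\le R^2\text{ for all }k\}}\Omega\,d\nu\le CR^C.
$$

Lemma 1 is an elementary relative of the Gindikin–Karpelevich integral; see Chapter IV of Helgason (1984). The sum $\sum_kw_k$ equals $d(d+1)/2$ when $\kappa=0$. When $\kappa=\lfloor d/2\rfloor$, it equals

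$$
q_d=\lfloor(d+1)^2/4\rfloor .
$$

## 3 Maximum likelihood ratio

For $\boldsymbol a=(a_1,\dots,a_d)$, define

$$
\Gamma(\boldsymbol a)=\max_{1\le s\le d}\ \max\Big\{\sum_{k=1}^d\min(k,s)\,b_k:\ 0\le b_k\le a_k,\ \ \sum_{k<s}(s-k)b_k\le s\Big\}. \tag{4}
$$

**Theorem 1** *Under (1), for each $g\ge g_0$,*

$$
\frac{\Lambda_n(g;\mathcal A_n)}{\log n}\xrightarrow{P}(g-g_0)\,\Gamma(\boldsymbol a).
$$

In (4), $s$ is the number of observations fitted by a spurious component, and $n^{-b_k}$ is its $k$th residual standard deviation. The regressions with $k\ge s$ interpolate these observations. The linear constraint describes how closely the remaining regressions can fit the best of the $\binom ns$ subsets.

Suppose that the floors are equal. Linear programming duality gives the inner maximum in (4) as

$$
as(d-s+1)+\min_{\lambda\ge0}\Big[\lambda s+a\sum_{i<s}(s-i-\lambda i)_+\Big].
$$

The minimum occurs at $\lambda=s/m-1$ for some integer $1\le m\le s$. Hence

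$$
\Gamma(a,\dots,a)=\max_{1\le s\le d}\ \min_{1\le m\le s}\ s\Big[a\Big(d-s+\frac{m+1}2\Big)+\frac sm-1\Big]. \tag{5}
$$

If $a(d-1)\le2$, then $s=d$ and $b_k=a$ are feasible in (4), so $\Gamma=ad(d+1)/2$.

**Theorem 2** *Suppose that (1) holds with a common floor, and that $\mathcal E_n\subset\mathcal C_n\subset\mathcal S_n$. For each $g\ge g_0$,*

$$
\frac{\Lambda_n(g;\mathcal C_n)}{\log n}\xrightarrow{P}(g-g_0)\,q_d\,a.
$$

Thus, once an ordering and its reverse are constrained, neither further orderings nor the eigenvalue floor improves the constant. The next result shows that the choice of the second ordering matters.

**Theorem 3** *Suppose that $d\ge2$, $g>g_0$, and (1) holds with a common floor and $a>0$.*

*(a) If some variable is among the first $\lfloor d/2\rfloor$ in every ordering in $\mathcal O$, then there is a $\delta>0$ such that*

$$
\mathbb P\big[\Lambda_n(g;\mathcal A_n(\mathcal O))\ge(g-g_0)(q_da+\delta)\log n\big]\to1.
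$$

*(b) If $d$ is even and $\mathcal O$ consists of two orderings, then $\mathcal A_n(\mathcal O)$ has the limit in Theorem 2 if and only if the first halves of the two orderings are disjoint.*

The link between a maximal likelihood ratio and the logarithm of the number of distinguishable alternatives is familiar from scan statistics; see Arias-Castro et al. (2005). Here, the regression coefficients are unbounded, and the true components are estimated together with the spurious ones. We handle components of very small weight through the maximized likelihood integral of Shtarkov (1987), and the others through a local covering argument.

## 4 Order selection

Each component adds $(d+1)(d+2)/2$ parameters. For a fixed $\bar g>g_0$, the Bayesian information criterion (BIC) therefore selects

$$
\hat g_n\in\arg\max_{1\le g\le\bar g}\ [\Lambda_n(g;\mathcal C_n)-gP_d\log n],\qquad P_d=\frac{(d+1)(d+2)}4.
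$$

**Corollary 1** *Let $G=\Gamma(\boldsymbol a)$ in the setting of Theorem 1, and $G=q_da$ in the setting of Theorem 2. If $G<P_d$, then $\mathbb P(\hat g_n=g_0)\to1$. If $G>P_d$, then $\mathbb P(\hat g_n=\bar g)\to1$.*

**Corollary 2** *Let $\xi_n=n^{-2}$. For every $d$, the BIC is consistent under the eigenvalue floor, under the split floors, and under LRC floors in two opposite orderings. For every $d\ge3$, the LRC floor in a single ordering gives $\mathbb P(\hat g_n=\bar g)\to1$.*

## 5 Numerical values

Table 1 lists the exponents at which $G=P_d$, calculated from (5) and Theorem 2.

**Table 1** Critical values of $a$ for the BIC under the floor $n^{-2a}$

| $d$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| One ordering | 3/2 | 1 | 5/6 | 37/48 | 69/98 | 43/60 |
| Two opposite orderings, or eigenvalues | 3/2 | 3/2 | 5/4 | 5/4 | 9/8 | 17/16 |

Nguyen and McLachlan (2015) used $\Xi=10^{10}$ with $2^{15}\le n\le2^{17}$, so that $\log\Xi/(2\log n)$ ranges from about $0.98$ to $1.11$. The thresholds thus concern floors of a size that is used in practice. This comparison indicates scale only, since our theorems give no finite-sample error probabilities.

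## 6 Conclusions

We found the exact first-order overfitting of correctly specified GMMs under polynomial floors on the conditional variances. For $d\ge2$ and $a>0$, the LRC floor is strictly weaker than an eigenvalue floor of the same size, and the difference can decide whether the BIC is consistent. Conditioning the first half of the variables in the reverse direction removes the difference.

The upper bounds apply to every fit that respects the floors. The lower bounds concern the global maximum, which a local algorithm need not find. We have not treated the boundary case $G=P_d$, nor constructed a matrix operation-free algorithm for the split floors.

## Appendix

### Preliminaries

Put $L=\log n$ and $p=d(d+3)/2$. All statements are for sufficiently large $n$, and "w.h.p." means with probability tending to one. Positive constants $c$ and $C$ may change from line to line. We write $x\lesssim y$ if $x\le L^Cy$.

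Let $P$ be the law with density $f_0$, and write $Pv=\int vf_0$. Define

$$
B=[-L,L]^d,\qquad D=\{x:f_0(x)\ge n^{-1}L^{-d-1}\}.
$$

On $D$ we have $|x|^2=O(L)$, so $D\subset B$. Also, $P(D^c)\le P(B^c)+2^d/(nL)=o(1/n)$. Hence all observations lie in $D$ w.h.p.

We use the following published results.

**F1** Consider a family of functions given by one finite formula in $x$ and finitely many real parameters, using arithmetic, $\exp$, $\log$, square roots and inequalities. Such a family is VC-subgraph (Wilkie 1996; Laskowski 1992). Consequently, for any probability measure $Q$, a subfamily bounded by $M$ on the support of $Q$ is covered by $(CM/\delta)^V$ balls of $L^2(Q)$-radius $\delta\le M$. Here $C$ and $V$ depend only on the formula (van der Vaart and Wellner 1996, Theorem 2.6.7).

**F2** For such a subfamily with $|v|\le1$ and $Pv^2\le\delta^2$, where $n^{-1/2}\le\delta\le1$, we have $\mathbb E\sup_v|\sum_jv(X_j)-nPv|\le C(\delta\sqrt{nL}+L)$. This follows from Proposition 2.1 of Giné and Guillou (2001) and symmetrization.

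**F3** Distinct Gaussian densities are linearly independent (Yakowitz and Spragins 1968).

Apply F2 and Markov's inequality at the $O(L)$ dyadic values of $\delta$. For any deterministic sequence of subfamilies bounded by one, we obtain w.h.p.

$$
\Big|\sum_jv(X_j)-nPv\Big|\le L^3\big(1+\sqrt{nPv^2}\big)\quad\text{for all }v. \tag{6}
$$

For a set $S$ of $s$ points, let $y_k\in\mathbb R^s$ contain their $k$th coordinates. Let $R_k(S)$ be the distance from $y_k$ to $V_k=\operatorname{span}(\mathbf 1,y_1,\dots,y_{k-1})$. For a sample from a density, $\dim V_k=\min(k,s)$ almost surely, so $R_k(S)=0$ for $k\ge s$.

Let $k<s$, and let $J\subset S$ have $k$ elements. Suppose that every $k\times k$ minor of $(\mathbf 1,y_1,\dots,y_{k-1})$ is at most $K$ times the minor with rows $J$, in absolute value. By Cramer's rule, row $j$ is a combination of the rows in $J$, with coefficients $|\theta_{jj'}|\le K$ that depend only on the first $k-1$ coordinates. Therefore,

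$$
R_k(S)\le\delta\ \Longrightarrow\ \Big|x_{j,k}-\sum_{j'\in J}\theta_{jj'}x_{j',k}\Big|\le(1+kK)\delta\quad\text{for all }j\in S\setminus J. \tag{7}
$$

### Proof of Lemma 1

For $k<l$, the entry $\Sigma_{kl}$ equals $\rho_{kl}\,\sigma_{k|k+1:l-1}\,\sigma_{l|k+1:l-1}$ plus a function of entries nearer to the diagonal. The change of variables is thus triangular, as in Joe (2006). By (2), $c_{kl}$ occurs $d-1-(l-k)$ times in the product of the derivatives of the off-diagonal entries. Since $d\Sigma_{kk}=2c_{kk}\,dc_{kk}$, we obtain

$$
d\nu=2^d\,d\mu\prod_kc_{kk}^{-2}\,dc_{kk}\prod_{k<l}c_{kl}^{-(l-k+3)}\,d\rho_{kl}.
$$

Again by (2), the exponent of $c_{kl}$ in $\Omega$ is

$$
\epsilon+(l-\kappa)_++(\kappa+1-k)_+\ \ge\ \epsilon+l-k+1.
$$

Each $\rho_{kl}$ therefore contributes at most $\int_{-1}^1(1-\rho^2)^{\epsilon/2-1}d\rho<\infty$. Each $c_{kk}$ has exponent at least $\epsilon-1$, so the remaining integrals are bounded by $CR^C$. ∎

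### Proof of Theorems 1 and 2: lower bounds

The true components satisfy the floors for large $n$, so $\Lambda_n\ge0$. We may thus assume that $g>g_0$.

**Lemma 2** *Fix $0<u<1$ and put $N=\lfloor n^u/L^{d+1}\rfloor$. There is a point $x_0$ such that, w.h.p., the sample contains $g-g_0$ disjoint groups of $N$ observations of the form $x_0+z/L$. The vectors $z$ are independent and standard Gaussian, and $f_0\le Cn^{u-1}$ at all of these observations.*

*Proof* Choose $x_0$ with $f_0(x_0)=n^{u-1}$, so that $|x_0|=O(\sqrt L)$. Since $|\nabla\log f_0(x)|\le C(1+|x|)$,

$$
|\log f_0(x_0+z/L)-\log f_0(x_0)|\le C|z|/\sqrt L+C|z|^2/L^2\le1+|z|^2/2. \tag{8}
$$

Thus $f_0$ is at least $cL^{-d}n^{u-1}$ times the $N(x_0,L^{-2}I)$ density. We may therefore generate each observation from this Gaussian with probability $cL^{-d}n^{u-1}$, and from the remainder otherwise. W.h.p., at least $(g-g_0)N$ observations are of the first kind, and all of these have $|z|\le C\sqrt L$. The first inequality in (8) then bounds $f_0$ at these points. ∎

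Suppose that each group contains $s$ points at which some $\phi_i\in\mathcal C_n$ is at least $n^{e-o(1)}$. Give each $\phi_i$ the weight $1/n$, and give the remaining weight to $f_0$. The likelihood ratio is at least $n^{e-u-o(1)}$ at the selected points, and at least $1-g/n$ at all others. Hence

$$
\Lambda_n(g;\mathcal C_n)\ge(g-g_0)\,s\,[e-u-o(1)]\,L. \tag{9}
$$

**Lemma 3** *Let $s\le d$, $b_k\ge0$, and $u_0=s^{-1}\sum_{k<s}(s-k)b_k<u$. Among $N$ independent standard Gaussian vectors, w.h.p. some set $S$ of size $s$ has $R_k(S)\le n^{-b_k}$ for all $k<s$.*

*Proof* Put $\delta_k=n^{-b_k}$. Given $y_1,\dots,y_{k-1}$, the projection of $y_k$ on $V_k^\perp$ is standard Gaussian, so its length and direction are independent. By induction, the variables $R_k^2\sim\chi^2_{s-k}$ are independent of each other and of the sequence of spaces $V_k$.

The ratios of the $k\times k$ minors of $(\mathbf 1,y_1,\dots,y_{k-1})$ depend only on $V_k$, and are almost surely finite. Choose $K$ so that, with probability at least $1/2$, they are bounded by $K$ in absolute value for all $k<s$. Call $S$ *good* if this holds and $R_k(S)\le\delta_k$ for all $k<s$. Then

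$$
\mathbb P(S\text{ is good})\ge c\prod_{k<s}\delta_k^{s-k}.
$$

Suppose that $S$ and $S'$ share $t\ge1$ points. Condition on the first $k-1$ coordinates, and suppose that the bounds on the $k\times k$ minors hold for both sets. By (7), the event $R_k(S)\le\delta_k$ has probability at most $C\delta_k^{s-k}$.

Now choose a $k$-set $J'\subset S'$ whose union with $S\cap S'$ has $\max(t,k)$ points, and condition also on the $k$th coordinates in $S\cup J'$. By (7), the event $R_k(S')\le\delta_k$ has probability at most $C\delta_k^{s-\max(t,k)}$. Multiplying over $k$ gives

$$
\mathbb P(S\text{ and }S'\text{ are good})\le C\prod_{k<s}\delta_k^{2(s-k)-(t-k)_+}.
$$

There are at most $N^{2s-t}$ such pairs, and disjoint sets are independent. Since $(t-k)_+\le t(s-k)/s$, the number $Z$ of good sets satisfies

$$
\frac{\operatorname{var}Z}{(\mathbb EZ)^2}\le C\sum_{t=1}^s\Big(\frac{n^{u_0}}N\Big)^t\to0.
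$$

Chebyshev's inequality completes the proof. ∎

For Theorem 1, take a maximizer $(s,b^*)$ in (4), and put $b=(1-\epsilon)b^*$. Then $u_0\le1-\epsilon$, and we choose $u\in(u_0,u_0+\epsilon)$. In each group, take the set given by Lemma 3. Let $\beta_k$ be least-squares coefficients on that set, and put $\sigma_k=n^{-b_k}$.

This component belongs to $\mathcal A_n$. Its residuals on the set are at most $\sigma_k/L$, so (9) holds with $e=\sum_kb_k$. Moreover,

$$
s(e-u)=\sum_k\min(k,s)b_k-s(u-u_0)\ge(1-\epsilon)\Gamma(\boldsymbol a)-d\epsilon .
$$

Letting $\epsilon\to0$ gives the lower bound.

For Theorem 2, take $s=\lfloor d/2\rfloor+1$, so that $s(d-s+1)=q_d$. Let $M$ be the covariance matrix, with divisor $s$, of the first $s$ vectors $z$ in a group. Center a component at the mean of the corresponding observations, with $\Sigma=M/L^2+\xi_nI$.

This component belongs to $\mathcal E_n$, and the squared Mahalanobis distances of the $s$ points are at most $s$. Since $M$ has rank at most $s-1$, we have $\det\Sigma\le C\xi_n^{d-s+1}$ w.h.p. Hence (9) holds with $e=(d-s+1)a$, and we let $u\to0$. ∎

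### Proof of Theorems 1 and 2: upper bounds

We treat both theorems together. For Theorem 1, take $\kappa=0$ in (3) and $G=\Gamma(\boldsymbol a)$. For Theorem 2, it suffices to consider $\mathcal S_n$, and we take $\kappa=\lfloor d/2\rfloor$ and $G=q_da$. A component is *admissible* if its $\tau_k^2$ satisfy the floors.

Fix $0<\epsilon<4^{-g}/(10d)$. The constants implied by $O(\epsilon)$ and $O(\gamma)$ below do not depend on $\epsilon$, although multiplicative constants may. Define

$$
b_k(\phi)=\frac{\log^+(1/\tau_k)}{L},\qquad G_s(\phi)=\sum_k\min(s,w_k)\,b_k(\phi).
$$

Note that $G_s=G_d$ for $s\ge d$.

Let $\Delta_\phi(x)$ be the Mahalanobis distance from $x$ to the mean of $\phi$. We call $\{\Delta_\phi\le L\}$ the *core* of $\phi$, and write $\phi^\circ$ for $\phi$ times the indicator of its core. An admissible component has $\det\Sigma\ge\prod_k\tau_k^2\ge n^{-C}$. Hence

$$
\phi\le n^C\ \text{ everywhere},\qquad \phi\le n^{-5}\ \text{ where }\Delta_\phi\ge L/2. \tag{10}
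$$

**Lemma 4** *There is a number $G'=G+O(\epsilon)$, with $G'>G$, for which the following holds w.h.p. For every $s\ge1$, every admissible $\phi$ whose core contains $s$ observations has $G_s(\phi)\le G'$.*

*Proof* In the split case, $G_s\le a\sum_kw_k+o(1)=G+o(1)$ for all admissible $\phi$. Let $\kappa=0$. It suffices to consider $s\le d$.

Under $f_0$, the conditional density of each coordinate given its predecessors is bounded by a constant. Apply (7) successively in $k$, with $J$ maximizing the absolute minor and $K=1$. For a fixed set $S$ of $s$ observations, this gives

$$
\mathbb P[R_k(S)\le\delta_k\text{ for all }k<s]\le C\prod_{k<s}\delta_k^{s-k}.
$$

Round each $b_k(\phi)$ down to a multiple $b'_k$ of $\epsilon$. There are boundedly many possible vectors $b'$. If the core contains $S$, then $R_k(S)\le\sqrt d\,Ln^{-b'_k}$ for all $k$. A union bound over $S$ therefore excludes, w.h.p., every $b'$ with $\sum_{k<s}(s-k)b'_k>s+\epsilon$.

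It follows that $\sum_{k<s}(s-k)b_k\le s+O(\epsilon)$. Also, $b_k\le a_k+o(1)$. After truncation at $\boldsymbol a$ and division by $1+O(\epsilon)$, the vector $b$ is feasible in (4). ∎

Put $W_0=1$ and

$$
W_s(x_1,\dots,x_s)=\sup\Big\{\prod_{j=1}^s\phi^\circ(x_j):\ \phi\text{ admissible},\ G_s(\phi)\le G'\Big\}.
$$

**Lemma 5** *Uniformly in $s\ge0$, we have $\int_{B^s}W_s\le(1+s)^{p/2}\,n^{G+O(\epsilon)}$.*

*Proof* *Case $1\le s\le d$.* Order the variables as $\kappa,\kappa-1,\dots,1,\kappa+1,\dots,d$. For $w_k\le m\le s-1$, put

$$
A_{k,m}=\begin{cases}\{k+1,\dots,\kappa\},&k\le\kappa,\\ \{\max(1,k-m+1),\dots,k-1\},&k>\kappa.\end{cases}
$$

These sets are nested in $m$, have at most $m-1$ elements, and precede $k$ in the chosen order. Also, $\sigma_{k|A_{k,m}}\ge\tau_k\ge n^{-C}$.

Suppose that $s$ points lie in $B$ and in the core of $\phi$. Every standardized conditional residual is at most $\Delta_\phi$ in absolute value. Thus $|y_k|\le\sqrt sL$, and $y_k$ is within $\sqrt sL\min(1,\sigma_{k|A_{k,m}})$ of the span of $\mathbf 1$ and $\{y_l:l\in A_{k,m}\}$.

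Given the preceding variables, choose an orthonormal basis of $\mathbb R^s$ such that, for each $m$, this span lies in that of the first $m$ basis vectors. The stated distance then bounds coordinate $m+1$ of $y_k$. By Fubini's theorem, the configurations satisfying all of these inequalities have volume $\lesssim\mathcal V(\phi)$, where

$$
\mathcal V(\phi)=\prod_k\prod_{m=w_k}^{s-1}\min(1,\sigma_{k|A_{k,m}}).
$$

Group the admissible $\phi$ by rounding each factor up to a power of two. There are $\lesssim1$ groups. Within a group, the configurations lie in one common set, whose volume is $\lesssim\mathcal V(\phi)$ for every member $\phi$. It is therefore enough to bound $(\det\Sigma)^{-s/2}\mathcal V(\phi)$.

We have $(\det\Sigma)^{1/2}=\prod_{k\le\kappa}\sigma_{k|k+1:\kappa}\prod_{l>\kappa}\sigma_l$. Together with (2), this gives

$$
(\det\Sigma)^{-s/2}\mathcal V(\phi)\le\prod_{k\le\kappa}\sigma_{k|k+1:\kappa}^{-\min(s,w_k)}\ \prod_{l>\kappa}\Big[\sigma_l^{-\min(s,w_l)}\prod_{m=w_l}^{s-1}\ \prod_{k\le l-m}c_{kl}^{-1}\Big].
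$$

A factor $c_{kl}^{-1}\ge1$ occurs only when $k\le\kappa<l$. It then requires $l-\kappa\le m\le\min(s-1,l-k)$, so it occurs at most $\min(s,w_k)$ times. Since $\bar\sigma_k=\sigma_{k|k+1:\kappa}\prod_{l>\kappa}c_{kl}$, the right side is at most $\prod_k\tau_k^{-\min(s,w_k)}\le n^{G'}$.

*Case $s>d$.* Let $\hat\phi$ be the unconstrained Gaussian ML fit to the $s$ points, which is nonsingular almost everywhere. With KL denoting the Kullback–Leibler divergence,

$$
\prod_j\phi(x_j)=e^{-s\,\mathrm{KL}(\hat\phi,\phi)}\prod_j\hat\phi(x_j).
$$

Under sampling from the standard Gaussian density $\phi_*$, the normal and Wishart formulas show that $\hat\phi$ has the law $C_se^{-s\,\mathrm{KL}(\hat\phi,\phi_*)}d\nu$, for some constant $C_s$; compare Barndorff-Nielsen (1983). The image of the measure $\prod_j\hat\phi(x_j)\,dx$ under $x\mapsto\hat\phi$ is thus $C_s\nu$. Since $\nu\{\mathrm{KL}(\cdot,\phi_*)\le1/s\}\ge cs^{-p/2}$, we have $C_s\le Cs^{p/2}$.

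The chain rule gives $\mathrm{KL}(\hat\phi,\phi)\ge\sum_k[\log(\sigma_k/\hat\sigma_k)-1/2]_+$. Hence

$$
e^{-\mathrm{KL}(\hat\phi,\phi)}\le C\prod_k\min(1,\hat\sigma_k/\sigma_k),
$$

and the same holds in the reverse ordering. Raise the forward inequality to the power $d-\kappa+\epsilon$ and the reverse inequality to the power $\kappa$. Since $s\ge d+\epsilon$, their product yields

$$
e^{-s\,\mathrm{KL}(\hat\phi,\phi)}\le C\,\Omega(\hat\phi)/\Omega(\phi)\le n^{G+O(\epsilon)}\,\Omega(\hat\phi)
$$

for every $\phi$ in the definition of $W_s$. For points in $B$, the fit $\hat\phi$ lies in the region of Lemma 1 with $R=L$. That lemma completes the proof. ∎

**Lemma 6** *For any $g\ge1$, there is a constant $C_1$ with the following properties. Let $\mathcal F_n$ be the set of admissible $g$-component mixtures satisfying $h^2(f,f_0):=\int(\sqrt f-\sqrt{f_0})^2\le L^{C_1}/n$.*

*(a) W.h.p., every admissible mixture with $\ell_n(f)\ge-L^2$ belongs to $\mathcal F_n$.*

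*(b) Uniformly over $f\in\mathcal F_n$, there are $g_0$ components whose weights are bounded away from zero and whose parameters are within $o(1)$ of those of the respective true components. Their weighted sum is at least $n^{-o(1)}f_0$ on $D$.*

*Proof* (a) Put $\bar f=(f+f_0)/2$, $v=1_D\log(\bar f/f_0)$, and $H^2=\int_D(\sqrt{\bar f}-\sqrt{f_0})^2$. Then $-\log2\le v\le CL$. The lower bound gives $|v|\le C|e^{v/2}-1|$, so $Pv^2\le CH^2$. From $\log y\le2(\sqrt y-1)$, we get

$$
Pv\le-H^2-\tfrac12\int_{D^c}f+\tfrac12P(D^c).
$$

When all observations lie in $D$, concavity gives $\sum_jv(X_j)\ge\ell_n(f)/2\ge-L^2/2$. Applying (6) to $v/(CL)$ yields

$$
nH^2+\frac n2\int_{D^c}f\lesssim1+\sqrt n\,H.
$$

Both terms on the left are therefore $\lesssim1$. The claim follows because $|\sqrt f-\sqrt{f_0}|\le4|\sqrt{\bar f}-\sqrt{f_0}|$.

(b) Call $\omega=\lambda_{\min}(\Sigma)^{1/2}$ the *width* of a component. Take any sequence $f_n\in\mathcal F_n$. Along a subsequence, the weights converge, and each component either converges in the parameter space or tends to zero in $P$-probability. Indeed, if $\omega\to0$, then $\phi\le\omega^{-d}e^{-1/(2\omega)}$ outside a slab of half-width $\sqrt\omega$. If $\omega$ stays bounded below while $\Sigma$ or $\mu$ diverges, then $\phi\to0$ pointwise.

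The weighted limits of the convergent components must thus sum to $f_0$. By F3, each true component is the limit of a fitted component whose limiting weight is at least $1/g$ times the true weight. The sequence was arbitrary, so the first assertion holds uniformly. The second follows because $|x|^2=O(L)$ on $D$. ∎

For fixed $\gamma>0$, call a Gaussian density *regular* if its mean is in $B$ and its width is at least $n^{-\gamma}$.

**Lemma 7** *Let $r$ and $r'$ be positive combinations of at most $g$ regular densities, each with total weight at most one. Let $Y$ be a union of at most $g$ slabs of half-width $Ln^{-4\gamma}$. Then*

$$
\sup_B|\sqrt r-\sqrt{r'}|\le C\big(n^{3d\gamma/2}\,\|\sqrt r-\sqrt{r'}\|_{L^2(B\setminus Y)}+n^{-2}\big).
$$

*Proof* On $B$, a regular density satisfies $|\partial^\alpha\phi|\le C_\alpha(Ln^{2\gamma})^{|\alpha|}\phi$. The same relative bound holds for $r$ and, by the chain rule, for $\sqrt r$. Also, $r\le n^{d\gamma}$.

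Let $Q\subset B$ be a cube of side $n^{-3\gamma}$. A Taylor polynomial $\Phi$ of sufficiently high fixed degree approximates $\sqrt r-\sqrt{r'}$ within $n^{-2}$ on $Q$. Equivalence of norms on polynomials of that degree gives

$$
\sup_Q\Phi^2\le\frac C{|Q|}\int_{Q\setminus Y}\Phi^2+C\,\frac{|Q\cap Y|}{|Q|}\sup_Q\Phi^2.
$$

Since $|Q\cap Y|/|Q|\lesssim n^{-\gamma}$, the last term can be absorbed on the left. Such cubes cover $B$. ∎

We now bound $\ell_n$ on $\mathcal F_n$, which suffices by Lemma 6(a).

*Step 1: Classification of the components.* Call a component *light* if its weight is below $n^{\epsilon-1}$, and *heavy* otherwise. Since $\int_{B^c}f\lesssim1/n$, a heavy component has mass $1-o(1)$ in $B$. It therefore has $|\mu_k|\le L$ and $\Sigma_{kk}\le L^2$.

Every heavy component also satisfies

$$
G_d(\phi)\le G'. \tag{11}
$$

This is immediate in the split case. For $\kappa=0$, the ellipsoid $\{\Delta_\phi^2\le2d\}$ has $f$-mass at least $n^{\epsilon-1}/2$ and $f_0$-mass at most $C\prod_k\sigma_k$. The Hellinger bound forces $\prod_k\sigma_k\ge cn^{\epsilon-1}$. Since $\sigma_k\le L$, it follows that $\sum_kb_k\le1$. The linear constraint in (4) thus holds for $s=d$, which proves (11).

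Choose $\gamma\in\{\epsilon,4\epsilon,\dots,4^g\epsilon\}$ so that no width lies in $[n^{-4\gamma},n^{-\gamma})$. Each heavy component is then either regular or *thin*, meaning that its width is below $n^{-4\gamma}$. There are boundedly many choices of $\gamma$ and of the types of the $g$ components, so we fix one choice.

Let $m_1$ and $m_2$ be the numbers of thin and light components. The components in Lemma 6(b) are heavy and regular, so

$$
m_1+m_2\le g-g_0. \tag{12}
$$

Let $r$ and $t$ be the weighted sums of the heavy regular components and the thin components, respectively, and put $F=r+t$. Then

$$
h(F,f_0)\lesssim n^{(\epsilon-1)/2},\qquad F\ge n^{-o(1)}f_0\ge n^{-1-o(1)}\ \text{ on }D. \tag{13}
$$

By (10), $t\le n^{-5}$ outside a set $Y$ of the kind in Lemma 7. Apply that lemma with $r'=f_0$, and then use $t/\sqrt F\le2(\sqrt F-\sqrt r)$ and (13). This gives

$$
\sup_B|\sqrt r-\sqrt{f_0}|\lesssim n^{2d\gamma-1/2},\qquad \int_Bt^2/F\lesssim n^{4d\gamma-1}. \tag{14}
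$$

*Step 2: A deterministic partition.* Put $\eta=n^{-(2d+3)\gamma}$. Partition the mixtures under consideration into cells, so that any two members $f$ and $f'$ of a cell satisfy the following conditions.

1. The regular parts satisfy $\|\sqrt r-\sqrt{r'}\|_{L^2(B)}\lesssim\eta n^{-1/2}$.
2. Corresponding thin components are within Hellinger distance $2\eta$, and their log-weights differ by at most $\eta$.
3. Corresponding light weights differ by at most $1/n$, as do $\int_DF$ and $\int_DF'$.

By (14) and F1, applied to $\sqrt r-\sqrt{f_0}$ with $Q$ uniform on $B$, Condition 1 requires $n^{O(\gamma)}$ cells. Condition 3 requires $n^{O(\epsilon)}$ cells, since each of its quantities ranges over an interval of length $O(n^{\epsilon-1})$.

For Condition 2, note that both $h$ and $\nu$ are affine-invariant. On a small Hellinger ball about $\phi_*$, the distance to $\phi_*$ is comparable to the Euclidean distance between the parameters. Thus, every Hellinger ball of radius $\eta/2$ has $\nu$-measure at least $c\eta^p$, and $\Omega$ varies on it by a bounded factor.

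Take a maximal $\eta$-separated set of the possible thin components. The balls of radius $\eta/2$ about its members are disjoint and lie in the region of Lemma 1 with $R=2L$. By (11), $\Omega\ge n^{-G-O(\epsilon)}$ on these balls. The set therefore has at most $\eta^{-p}n^{G+O(\epsilon)}$ members. Each log-weight requires a further $O(L/\eta)$ intervals. In total, the number of cells is at most

$$
n^{m_1G+O(\gamma)}. \tag{15}
$$

*Step 3: Comparison within a cell.* Fix a representative $f'$ of each cell. For $f$ in that cell, put $v=(F/F'-1)1_D$ and $\delta=n^{-1/2-3\gamma}$.

Condition 1 and Lemma 7, with $Y$ empty, give $\sup_B|\sqrt r-\sqrt{r'}|\le\delta$. For corresponding thin components, Condition 2 gives $|\log(\phi/\phi')|\le C\eta(1+\Delta_{\phi'}^2)$. Outside the core of $\phi'$, both densities are at most $n^{-5}$, by (10). Using (13), we obtain $|F-F'|\lesssim\delta\sqrt{F'}+\eta t'$ on $D$. It follows from (13) and (14) that

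$$
|v|\le n^{-3\gamma+o(1)},\qquad Pv^2+\int F'v^2\le n^{-1-6\gamma+o(1)}. \tag{16}
$$

Now write

$$
\sum_jv(X_j)=\Big[\sum_jv(X_j)-nPv\Big]+n\int_D(f_0-F')v+n\int_D(F-F').
$$

The first term is $o(1)$ w.h.p., uniformly over all cells and their members, by (6) applied to $n^{2\gamma}v$. The second is at most $n^{\epsilon/2-3\gamma+o(1)}=o(1)$, by the Cauchy–Schwarz inequality, (13) and (16). The third is at most one, by Condition 3. Hence $\sum_jv(X_j)\le2$ w.h.p.

Label the light components $1,\dots,m_2$, and put $\tilde\pi_i=\pi_i'+2/n$. By (16) and Condition 3, $\pi_i/(1+v)\le\tilde\pi_i$. Thus, by (10) and (13), on $D$ we have

$$
f\le(1+n^{-2})(1+v)\Big(F'+\sum_{i\le m_2}\tilde\pi_i\phi_i^\circ\Big).
$$

Multiply over the observations, expand the product, and apply Lemma 4. W.h.p., every $f$ satisfies $e^{\ell_n(f)}\le CT$, where $T$ depends only on the data and the cell of $f$:

$$
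T=\prod_{j=1}^n\frac{1_D(X_j)}{f_0(X_j)}\ \sum_{S_0,\dots,S_{m_2}}\ \prod_{j\in S_0}F'(X_j)\ \prod_{i=1}^{m_2}\tilde\pi_i^{|S_i|}\,W_{|S_i|}\big((X_j)_{j\in S_i}\big).
$$

The sum is over ordered partitions of $\{1,\dots,n\}$, with empty parts allowed.

*Step 4: The expectation of $T$.* Put $\tilde\pi_0=\int_DF'$ and $\zeta=\sum_{i=0}^{m_2}\tilde\pi_i$, so that $1/2\le\zeta\le1+2g/n$. Let $(N_0,\dots,N_{m_2})$ be multinomial with $n$ trials and probabilities $\tilde\pi_i/\zeta$. By Lemma 5,

$$
\mathbb ET\le\zeta^n\,n^{m_2G+O(\epsilon)}\ \mathbb E\prod_{i=1}^{m_2}(1+N_i)^{p/2}\le n^{m_2G+O(\epsilon)}.
$$

The last inequality holds because $N_1+\dots+N_{m_2}$ is binomial with mean $O(n^\epsilon)$.

Sum over the cells, using (15) and (12), and apply Markov's inequality. Since $\gamma\le4^g\epsilon$, we obtain $\Lambda_n\le[(g-g_0)G+O(\epsilon)]L$ w.h.p. Letting $\epsilon\to0$ completes the proofs of both theorems. ∎

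### Proof of Theorem 3

(a) Relabel the common variable as variable 1. Put $s=\lfloor d/2\rfloor+1$ and $u=\min(a,1)/4$, and choose $b$ with $u<b<su/(s-1)$.

In each group from Lemma 2, select the $s$ vectors $z$ whose first coordinates have the smallest standard deviation, and call this value $t$. Lemma 3, with $b_1=b$ and all other $b_k=0$, gives $t\le n^{-b}$ w.h.p. A union bound over pairs of first coordinates gives $t\ge n^{-3u}$ w.h.p.

Let $U=\operatorname{diag}(t,1,\dots,1)$, and let $M$ be the covariance matrix of the selected vectors $U^{-1}z$. All sample moments here use the divisor $s$. The selection involves only first coordinates. By rotational invariance of the other coordinate vectors in $\mathbb R^s$, the law of $M$ does not depend on $n$. Its rank is at most $s-1$, and its principal minors of order at most $s-1$ are almost surely positive.

Center a component at the mean of the selected observations, with

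$$
\Sigma=U(M/L^2+\xi_nI)U.
$$

Every conditional variance of a variable $k\ne1$ is at least $\xi_n$. In each ordering in $\mathcal O$, variable 1 has at most $s-2$ predecessors. Its conditional variance is therefore at least $t^2L^{-3}\ge n^{-6u}L^{-3}\ge\xi_n$ w.h.p. Hence the component belongs to $\mathcal A_n(\mathcal O)$.

At the selected points, the squared Mahalanobis distances are at most $s$, so the density is at least $ct^{-1}\xi_n^{-(d-s+1)/2}$ w.h.p. Thus (9) holds with $e=b+(d-s+1)a$, and $s(e-u)=q_da+s(b-u)>q_da$.

(b) Necessity follows from (a). If the first halves are disjoint, then the second halves partition the variables. Label the second half of one ordering as $d/2+1,\dots,d$, and the second half of the other as $d/2,\dots,1$, each in order of appearance. With these labels, $\mathcal E_n\subset\mathcal A_n(\mathcal O)\subset\mathcal S_n$, and Theorem 2 applies. ∎

### Proof of Corollary 1

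For $g<g_0$, Lemma 6(b) shows that $\mathcal F_n$ is eventually empty. Hence $\Lambda_n(g;\mathcal C_n)\le-L^2$ w.h.p., by Lemma 6(a), and these orders are not selected. For $g\ge g_0$, the criterion divided by $L$ converges in probability to $(g-g_0)G-gP_d$. This limit is strictly decreasing in $g$ if $G<P_d$, and strictly increasing if $G>P_d$. ∎

### Proof of Corollary 2

Here $a=1$, and $q_d\le(d+1)^2/4<P_d$, which gives the first assertion. For $d\ge3$, take $s=\lfloor(d+3)/2\rfloor$ in (4), with $b_k=1$ for $k\ge s-2$ and $b_k=0$ otherwise. This choice is feasible because $3\le s\le d$. Therefore,

$$
\Gamma(1,\dots,1)\ge s(d-s+3)-3\ge\frac{d^2+6d-4}4>P_d,
$$

and Corollary 1 applies. ∎
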